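\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\vol}{\mathsf{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\fro}[1]{\lVert#1\rVert_{\mathrm F}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Sharp Thresholds and an Optimal Degree for Learning\\ $k$-Component Graphs in a Sector Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stocks can be grouped into sectors by maximizing a Laplacian likelihood over graphs with $k$ connected components, with the node degrees fixed so that no node is isolated. We determine when the global optimum finds the sectors. The setting is a factor model with Gaussian idiosyncratic noise, $p$ assets, a fixed number of sectors of comparable sizes, and $n$ observations, where $p^{c}\le n\le p^{2-c}$. For white noise of unit variance and unit degrees, there is a sharp transition when the variance of the sector factors crosses $(\sqrt2-1)\sqrt{\log(p^2/n)/n}$. Above this value the components are exactly the sectors. Below it, one component contains all but $o(p)$ of the assets. The threshold is the same without the degree constraint, and the same for the Student-$t$ likelihood on Student-$t$ data. It exceeds the information-theoretic limit by a power of $p$. We show that a different value of the degree closes this gap. With all degrees equal to $\sqrt{n/p^3}$, the Gaussian program recovers sectors of equal size down to the information-theoretic limit, including its constant. We also locate the transition under serial dependence and unequal volatilities. In particular, at unit degrees, two groups of independent assets are returned as two sectors once the ratio of their volatilities exceeds $1+\sqrt2$.
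\end{abstract}

\section{Introduction}

Graphs estimated from return series have been used to describe markets since the work of \citet{mantegna}. One approach models the precision matrix of the returns as a graph Laplacian and maximizes the likelihood \citep{egilmez}. If the Laplacian is required to have rank $p-k$, the graph has $k$ components, and these can be read as clusters \citep{nie,kumar}.

\citet{cardoso} found on stock data that the rank constraint tends to be satisfied by isolating single nodes. They proposed fixing the node degrees, and set them to one in their experiments. They also recommended rescaling the series, and introduced a Student-$t$ likelihood for heavy tails. Their theory concerns the convergence of algorithms, and it leaves the statistical questions open. When are the components of the optimal graph the sectors? What do the degree constraint and the Student-$t$ likelihood contribute? Which degree should be used?

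These questions do not reduce to estimating the Laplacian. As our proofs show, the pseudo-determinant rewards a correct split by an amount of order $\log p$, while fitting the noise changes the objective by a power of $p$. The optimal partition is therefore decided by the fine structure of the overfitted graph.

We answer the questions asymptotically, for global minimizers, in a sector factor model. The noise is Gaussian, possibly multiplied by a daily volatility. The number of sectors is fixed and their sizes are comparable. In the first three items below, the effective sample size lies between $p^c$ and $p^{2-c}$.
\begin{enumerate}
\item We find the sharp threshold for sector recovery (Theorem~\ref{thm:main}). A pair of sectors below it is merged, and if all pairs are above it then every asset is classified correctly. Unit degrees and unconstrained degrees give the same threshold.
\item We show that differences in volatility can by themselves produce large components, and we find the critical volatility ratio.
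\item For sector factors on the scale of the threshold, we prove that the Student-$t$ program removes the effect of a heavy-tailed daily volatility and otherwise leaves the threshold unchanged (Theorem~\ref{thm:student}).
\item For $n\ge p^c$ and noise variance at most one, we prove a recovery guarantee for the Gaussian program with degrees $\sqrt{n/p^3}$ (Theorem~\ref{thm:opt}). It matches the information-theoretic limit for equal sectors and white noise. When $n\asymp p$, this choice lowers the required factor variance from order $\sqrt{\log p/n}$ to order $\log p/n$.
\end{enumerate}

\subsection{Notation}
We write $\norm{\cdot}$ for the Euclidean or operator norm, $\fro{\cdot}$ for the Frobenius norm, and $\ip{\cdot}{\cdot}$ for the trace inner product. The product of the positive eigenvalues is $\det^*$, the indicator of a set $U$ is $\one_U$, and $x^+=\max(x,0)$. Limits are taken as $p\to\infty$, and whp means with probability tending to one. The positive constants $c,C$ may change from line to line.

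\section{Background and Related Works}

Let $X\in\mathbb R^{n\times p}$ hold the returns, with rows $X_t^\top$, and let $S=X^\top X/n$. Let $\mathcal L_k$ be the set of Laplacians of weighted graphs on $p$ nodes with exactly $k$ components. We study three programs:
\begin{align}
&\underset{L\in\mathcal L_k}{\mathsf{minimize}}&&\tr(SL)-\log{\det}^*L,\tag{R}\label{R}\\
&\underset{L\in\mathcal L_k,\ \mathsf{diag}(L)=d\one}{\mathsf{minimize}}&&\tr(SL)-\log{\det}^*L,\tag{D}\label{D}\\
&\underset{L\in\mathcal L_k,\ \mathsf{diag}(L)=\one}{\mathsf{minimize}}&&\frac{p+\nu}{n}\sum_{t=1}^n\log\Big(1+\frac{X_t^\top LX_t}{\nu}\Big)-\log{\det}^*L.\tag{T}\label{T}
\end{align}
Program \eqref{R} is the rank-constrained likelihood that underlies the $\mathsf{SGL}$ method of \citet{kumar}, who add eigenvalue bounds and enforce the rank by a penalty. Programs \eqref{D} and \eqref{T} are the problems addressed by the algorithms $\mathsf{kGL}$ and $\mathsf{ktGL}$ of \citet{cardoso}.

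The available statistical theory concerns connected graphs. \citet{ying} bound the error of penalized estimators. \citet{pavez} proves consistency in Stein loss without a penalty, and \citet{echave} study spectral sparsification of the fitted graph. The closest precursor of our negative results is due to \citet{soloff}. For M-matrices, they show that sign constraints inflate the top eigenvalue of the fitted covariance by at least order $p/\sqrt n$. That ratio also governs our threshold. We know of no earlier recovery threshold for \eqref{R}, \eqref{D} or \eqref{T}.

The limits of clustering itself are known. \citet{ndaoud} found the sharp threshold for exact recovery of two Gaussian clusters, and \citet{chenyang} extended it to $k$ clusters of equal size using a semidefinite program. \citet{bunea} give minimax rates for clustering variables. Deleting the diagonal of the Gram matrix, as \citet{ndaoud} and \citet{abbe} do, is important in high dimensions. Degree constraints have this effect automatically, as \citet{landa} observed for doubly stochastic scaling. Theorem~\ref{thm:opt} shows that \eqref{D} attains the known limit, and the leave-one-out statistic in its proof comes from this literature.

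Our proof of Theorem~\ref{thm:main} compares the likelihood with a Euclidean projection onto doubly stochastic matrices \citep{zass}. The comparison uses Brouwer's theorem, in the manner of \citet{ravikumar}. It also needs expansion of high-dimensional random geometric graphs, a subject treated by \citet{liu} and \citet{fernandez}. We prove the weak form that we need.

\section{A Sector Model for Financial Data}\label{sec:model}

Fix $k\ge2$ and $c_0\in(0,1)$. The assets are partitioned into sectors $V_1,\dots,V_k$ of sizes $p_a\ge c_0p$. The column of $X$ for an asset $i\in V_a$ is
\begin{equation}\label{eq:model}
x_i=m+f_a+\sigma_ag_i\in\mathbb R^n,\qquad g_1,\dots,g_p\ \text{independent }\mathcal N(0,\Gamma),\qquad \tr\,\Gamma=n.
\end{equation}
The market factor $m$ is arbitrary. It cancels from all three programs because $L\one=0$. The volatilities $\sigma_a$ are bounded above and away from zero. The sector factors $f_a$ are deterministic, and their separations
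\[
s_{ab}=\frac{\norm{f_a-f_b}^2}{2n}
\]
are bounded. Random factors independent of the noise are covered by conditioning. If their entries are independent $\mathcal N(0,s)$ variables, then $s_{ab}=(1+o(1))s$ whp.

The matrix $\Gamma$ describes serial dependence and common changes in volatility. For a degree $d$, define
\begin{equation}\label{eq:params}
N=\frac{n^2}{\fro{\Gamma}^2},\qquad Q=\frac{pd}{\sqrt N},\qquad \tau=\sqrt{\frac{2\log Q}{N}},\qquad
\Delta_{ab}=\frac{\sigma_a^2+\sigma_b^2+2s_{ab}/\tau}{2\sigma_a\sigma_b}.
\end{equation}
Here $N$ is the effective sample size. Note that $\Delta_{ab}\ge1=\Delta_{aa}$. For \eqref{R} and \eqref{T} we put $d=1$ in these formulas. The first two theorems assume
\begin{equation}\label{eq:H}
d\le1,\qquad Q\ge p^{c_0},\qquad \norm{\Gamma}\le p^{-c_0}\fro{\Gamma}.
\end{equation}
For $\Gamma=I$ and $d=1$, this says that $p^{2c_0}\le n\le p^{2-2c_0}$, which includes $n\asymp p$.

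The \emph{main component} of a sector, in a given graph, is the component that contains the most nodes of that sector. Ties are broken arbitrarily.

\section{Recovery Thresholds}

\subsection{$k$-component graphs}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:H}, and fix $0<\eta<c_0$. Whp, every global minimizer of \eqref{D} has the following properties.
\begin{enumerate}
\item[(i)] At most $p^{1+\eta}/Q=o(p)$ nodes lie outside the main component of their sector.
\item[(ii)] If $\Delta_{ab}\le\sqrt2-\eta$, then $V_a$ and $V_b$ have the same main component.
\item[(iii)] If $\Delta_{ab}\ge\sqrt2+\eta$ for all $a\ne b$, then the components are exactly $V_1,\dots,V_k$.
\end{enumerate}
The same statements, with $d=1$ in \eqref{eq:params} and \eqref{eq:H}, hold for \eqref{R}.
\end{theorem}
\begin{proof}
See Appendices~\ref{app:reg}--\ref{app:main}.
\end{proof}

The constant $\sqrt2$ has a simple explanation. Within a sector, the fitted graph joins the pairs whose noise correlation exceeds about $\tau$. Between $V_a$ and $V_b$ the required level is $\Delta_{ab}\tau$, and about $p^2Q^{-\Delta_{ab}^2}$ pairs reach it by chance. Each of them improves the objective by about $(d\tau)^2$, for a total of about $Q^{2-\Delta_{ab}^2}$. If this is a positive power of $p$, it outweighs the reward for separating the two sectors. The rank constraint is then met by cutting off a small set.

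\subsection{$k$-component heavy-tailed graphs}

Now let the returns be
\begin{equation}\label{eq:tmodel}
X_{ti}=m_t+r_t(f_{at}+\sigma_ag_{ti}),\qquad i\in V_a,
\end{equation}
where the $g_{ti}$ are independent standard Gaussians and the daily volatilities $r_t$ are deterministic. Define $s_{ab}$, $Q$, $\tau$ and $\Delta_{ab}$ from $f_a$ and $\sigma_a$ as before, with $N=n$ and $d=1$.

\begin{theorem}\label{thm:student}
Assume \eqref{eq:tmodel} with $p^{2c_0}\le n\le p^{2-2c_0}$, $p^{-1/2}\le r_t^2\le p^{C}$ and $\max_{a,t}f_{at}^2\le p^{o(1)}\tau$. Fix $\nu>0$ and $0<\eta<c_0$. Whp, every global minimizer of \eqref{T} satisfies (i)--(iii) of Theorem~\ref{thm:main}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:student}.
\end{proof}

Multivariate Student-$t$ returns with $\nu_0$ degrees of freedom arise from independent $r_t^2\sim\nu_0/\chi^2_{\nu_0}$ and Gaussian factors. The hypotheses then hold whp for every fixed $\nu_0>0$, provided the factor variance is $O(\tau)$. It is not necessary that $\nu=\nu_0$.

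\subsection{An optimal degree}

Define
\begin{equation}\label{eq:sstar}
s^\star_{ab}=\frac{2\log p}{n}\left(1+\sqrt{1+\frac{n}{2\log p}\Big(\frac1{p_a}+\frac1{p_b}\Big)}\right).
\end{equation}

\begin{theorem}\label{thm:opt}
Assume \eqref{eq:model} with $n\ge p^{c_0}$ and $\sigma_a^2\norm{\Gamma}\le1+o(1)$ for all $a$. Fix $\eta>0$ and take $d=\sqrt{n/p^3}$. If $s_{ab}\ge(1+\eta)s^\star_{ab}$ for all $a\ne b$, then whp the components of every global minimizer of \eqref{D} are exactly $V_1,\dots,V_k$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

Let $s^\star$ be the value of \eqref{eq:sstar} at $p_a=p_b=p/k$. \citet[Theorem~2.3]{chenyang} prove the following converse for $\Gamma=I$ and $\sigma_a=1$. Consider all models with $|p_a-p/k|\le C\sqrt{p\log p}$, for a large constant $C$, and $\min_{a\ne b}s_{ab}\ge(1-\eta)s^\star$. For every estimator, the worst-case probability of exact recovery over this class tends to zero. Thus the constant in Theorem~\ref{thm:opt} cannot be improved for balanced sectors.

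\subsection{Interpretations for financial data}

The theorems quantify three recommendations of \citet{cardoso}. In this subsection $p^{2c_0}\le n\le p^{2-2c_0}$, and the sector factors are independent Gaussians of variance $s$.
\begin{itemize}
\item \textbf{Degree control.} Let $\Gamma=I$ and $\sigma_a=1$. Program \eqref{R}, and program \eqref{D} with $d=1$, both have the threshold
\[
s_c=(\sqrt2-1)\sqrt{\frac{\log(p^2/n)}{n}}.
\]
Below it, one component contains all but $p^{o(1)}\sqrt n$ nodes. Unit degrees exclude isolated nodes, but the partition is still trivial. In the range $s^\star\ll s\ll s_c$, whose endpoints differ by a power of $p$, program \eqref{D} with $d=\sqrt{n/p^3}$ classifies every asset correctly.

\item \textbf{Correlation or covariance.} Let $k=2$, $\Gamma=I$ and $s=0$, so that the assets are independent given the market. Then $\Delta_{12}>\sqrt2$ exactly when the ratio of the larger volatility to the smaller exceeds $1+\sqrt2$. Above this ratio, \eqref{R} and \eqref{D} with $d=1$ return the two volatility classes. The degree constraint removes the diagonal of $S$, but volatility still acts through the size of the noise off the diagonal. This is a reason to rescale the series.

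\item \textbf{Heavy tails.} Consider Student-$t$ returns with $\nu_0>4$ and $\sigma_a=1$. Conditionally on the $r_t$, Theorem~\ref{thm:main} applies with $\Gamma$ proportional to $\mathsf{Diag}(r_t^2)$, because $\max_tr_t^2=n^{2/\nu_0+o(1)}$. The law of large numbers gives $N/n\to(\nu_0-4)/(\nu_0-2)$. The Gaussian likelihood with unit degrees therefore has the threshold $s_c\sqrt{(\nu_0-2)/(\nu_0-4)}$. By Theorem~\ref{thm:student}, the Student-$t$ likelihood has the threshold $s_c$.
\end{itemize}

\section{Conclusions}

In the sector model, the rank-constrained Laplacian likelihood has a sharp recovery threshold, set by chance correlations between sectors. Unit degrees do not lower it, and the Student-$t$ likelihood only restores its value for Gaussian data. The size of the degree is the parameter that matters: the choice $\sqrt{n/p^3}$ makes the Gaussian program optimal for balanced sectors in white noise of unit variance.

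Our results are asymptotic and concern global minimizers. They do not cover the iterates of $\mathsf{kGL}$ or $\mathsf{ktGL}$, the critical window, or a growing number of sectors. They are compatible with the finite-sample advantage of unit degrees that \citet{cardoso} observed.

\appendix
\section{Definitions}\label{app:def}

Write $\sigma_i=\sigma_a$ and $e_i=\sigma_ig_i$ for $i\in V_a$. A \emph{cross pair} consists of nodes from different sectors.

Fix a vector $\delta\in[1/C,C]^p$. We take $\delta=\one$ except in the analysis of \eqref{R}. Let $\cW$ be the set of symmetric nonnegative matrices $W$ with zero diagonal and $W\one=\delta$. Let $\cW_{\rm in}$ consist of those that vanish on cross pairs. It is nonempty for large $p$, since no node carries half the total degree of its sector. Put
\[
D=\mathsf{Diag}(\delta),\qquad A=D^{-1/2}WD^{-1/2},\qquad v_U=D^{1/2}\one_U,\qquad \vol\,U=\norm{v_U}^2 .
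\]
Decorations on $W$ carry over to $A$. Let $\Pi$ be the orthogonal projection onto the span of the $v_{V_a}$. Let $\Pi_W$ be the one onto the span of the $v_U$, where $U$ runs over the components of $W$.

\begin{definition}[Scores and reduced objective]
For distinct $i\in V_a$ and $j\in V_b$, let
\begin{equation}\label{eq:score}
T_{ij}=d\Big(\frac{e_i^\top e_j}{n}-s_{ab}-\frac{(f_a-f_b)^\top(e_i-e_j)}{n}\Big),
\end{equation}
and let $T_{ii}=0$. For symmetric $M\prec I$ put $\psi(M)=-\log\det(I-M)-\tr\,M$, and set
\[
\Psi(W)=-\ip{T}{W}+\psi(A-\Pi_W).
\]
\end{definition}

Adding terms of the form $y_i+y_j$ to $T_{ij}$ changes $\Psi$ by a constant on $\cW$. Up to such terms, $T_{ij}=-d\norm{x_i-x_j}^2/(2n)$. By the matrix-tree theorem,
\[
{\det}^*(D-W)=\det D\,\det(I-A+\Pi_W)\prod_U\frac{|U|}{\vol\,U}.
\]
Hence, if $W\in\cW$ has $k'$ components and $L=d(D-W)$, then
\begin{equation}\label{eq:reduce}
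\tr(SL)-\log{\det}^*L=\Psi(W)+\sum_U\log\frac{\vol\,U}{|U|}+k'(\log d-1)+\text{const}.
\end{equation}

The gradient of $\psi$ at $M$ is $Z=(I-M)^{-1}-I=M+K$, where $K=M^2(I-M)^{-1}$. Let $\cD(M',M)=\psi(M')-\psi(M)-\ip{Z}{M'-M}$. If $\lambda_j$ are the eigenvalues of $(I-M)^{-1}(I-M')$, then
\begin{equation}\label{eq:breg}
\cD(M',M)=\sum_j(\lambda_j-1-\log\lambda_j),\qquad
\cD(M',M)\ge\tfrac1{18}\fro{M'-M}^2\quad\text{if }M,M'\succeq-2I.
\end{equation}
The inequality holds because $(I-M)^{-1}\succeq I/3$ along the segment, so the Hessian of $\psi$ is at least $1/9$.

\begin{definition}[Regular scores]\label{def:reg}
Put $\theta=d\tau$. A score matrix is \emph{regular} if, uniformly over distinct $i\in V_a$ and $j\in V_b$,
\begin{equation}\label{eq:regT}
T_{ij}=\theta\sigma_a\sigma_b\big(\zeta_{ij}-(1+o(1))\Delta_{ab}\big),\qquad |\zeta_{ij}|\le p^{o(1)},
\end{equation}
and the graphs $H_u=\{ij:\zeta_{ij}\ge u\}$ satisfy the following for fixed $u>0$, with $c_1=c_0/20$.
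\begin{enumerate}
\item[(P1)] $H_u$ has maximum degree at most $p^{o(1)}(1+pQ^{-u^2})$, and at most $p^{o(1)}(1+p^2Q^{-u^2})$ edges.
\item[(P2)] If $u<\sqrt2$, at least $p^{2-o(1)}Q^{-u^2}$ edges join any two distinct sectors.
\item[(P3)] If $|u-1|\le c_1$, two distinct nodes have at most $p^{-c_1}/\theta$ common neighbors. Moreover, for some $q=p^{o(1)}Q^{-u^2}$, the adjacency matrix $B$ of $H_u$ on each $V_a$ has row sums $(1+o(1))qp_a$, and $\norm{B-q\one\one^\top}\le p^{1-c_1}q$.
\end{enumerate}
\end{definition}

Each argument below uses only finitely many levels $u$. Since $\fro{\Gamma}^2\le n\norm{\Gamma}$, assumption \eqref{eq:H} gives $N\ge p^{2c_0}$. We will repeatedly use the consequences
\begin{equation}\label{eq:scales}
\theta\le p^{-c_0+o(1)},\qquad p^{c_0}\le Q\le p,\qquad p\theta=Q\sqrt{2\log Q}.
\end{equation}
In particular, the entries of a regular $T$ are bounded.

\section{Proofs}

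Throughout, $\varepsilon>0$ is a sufficiently small constant and $p$ is large. The constants $c$ and $C$ do not depend on $\varepsilon$. All estimates are uniform in $\delta\in[1/C,C]^p$.

We will construct graphs $W^\circ$ and vectors $y$ for which the gradient $Z$ at $M=A^\circ-\Pi$ satisfies
\begin{equation}\label{eq:kkt}
\frac{Z_{ij}}{\sqrt{\delta_i\delta_j}}-T_{ij}+y_i+y_j\ge0,\qquad\text{with equality if }W^\circ_{ij}>0 .
\end{equation}
Such a pair $(W^\circ,y)$ can be compared with graphs having any partition.

\begin{lemma}\label{lem:cert}
Suppose that the components of $W^\circ\in\cW_{\rm in}$ are the sectors, and that \eqref{eq:kkt} holds within sectors. For $W\in\cW$, let $\cC$ be the set of ordered cross pairs whose nodes lie in the same component of $W$. With $b_{ij}=y_i+y_j-T_{ij}$,
\begin{equation}\label{eq:cert}
\Psi(W)-\Psi(W^\circ)\ge\sum_{\cC}b_{ij}W_{ij}-\ip{Z}{\Pi_W}+\cD(A-\Pi_W,M).
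\end{equation}
If $W$ has $k$ components, each of size at least $cp$ and each differing from a sector in at most $h$ nodes, then $\ip{Z}{\Pi_W}\le C\norm Zh/p$.
\end{lemma}
\begin{proof}
The matrices $M$, $K$ and $Z$ are block diagonal and vanish on the range of $\Pi$. Expand $\psi$ at $M$ and add $\sum_{i,j}(y_i+y_j)(W-W^\circ)_{ij}=0$. The linear terms within sectors have a nonnegative sum by \eqref{eq:kkt}, which gives \eqref{eq:cert}. For the last claim,
\[
\ip{Z}{\Pi_W}\le\norm Z\sum_U\frac{\norm{(I-\Pi)v_U}^2}{\vol\,U},
\]
and $\norm{(I-\Pi)v_U}^2\le\min_a\norm{v_U-v_{V_a}}^2\le Ch$.
\end{proof}

\subsection{Regularity of the scores}\label{app:reg}

\begin{lemma}\label{lem:reg}
Assume \eqref{eq:model} and \eqref{eq:H}. Whp, the matrix \eqref{eq:score}, after subtracting $\theta(\sigma_i^2+\sigma_j^2)/2$ from its off-diagonal entries, is regular with $\zeta_{ij}=g_i^\top g_j/(n\tau)$. Properties (P1)--(P3) persist if at most $k$ nodes are deleted, or if $p^{o(1)}$ entries of $\zeta$ are changed.
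\end{lemma}
\begin{proof}
Bernstein's inequality for Gaussian quadratic forms shows that, with probability at least $1-p^{-10}$, for all $i,j$,
\begin{equation}\label{eq:hw}
\frac{g_i^\top g_j}{n}=\one\{i=j\}+O(\tau),\qquad
\frac{g_i^\top\Gamma g_j}{\fro{\Gamma}^2}=\one\{i=j\}+O(p^{-c_0}\log p).
\end{equation}
The variable $(f_a-f_b)^\top g_i/n$ is Gaussian with variance at most $2s_{ab}p^{-c_0}/\sqrt N$. Whp it is therefore $o(s_{ab}+\tau)$ for all $i$. This proves \eqref{eq:regT}.

Let $q=\mathbb P(\mathcal N(0,1)\ge u\sqrt{2\log Q})=p^{o(1)}Q^{-u^2}$. Fix a set $U$ of nodes, and condition on $(g_i)_{i\in U}$ satisfying \eqref{eq:hw}. For $j\notin U$, the vectors $(g_i^\top g_j/\fro{\Gamma})_{i\in U}$ are independent Gaussians, with covariance given by the second formula in \eqref{eq:hw}. Compare their one- and two-dimensional marginal densities with the standard ones on a ball of radius $\log p$. The mass outside this ball is smaller than any power of $p$. For distinct $i,i'\in U$ we obtain
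\begin{equation}\label{eq:probs}
\mathbb P(ij\in H_u)=q\big(1+O(p^{-c_0/2})\big),\qquad
\mathbb P(ij,i'j\in H_u)=q^2\big(1+O(p^{-c_0/2})\big).
\end{equation}

Taking $|U|=1$, Chernoff's bound gives the statements about degrees, and Markov's inequality bounds the number of edges. Taking $|U|=2$, two nodes have at most $C(\log p+pq^2)$ common neighbors. For $|u-1|\le c_1$, \eqref{eq:scales} shows that this is at most $p^{-c_0/2}/\theta$, and also that $pq\ge p^{c_0/2}$. Taking $U=V_a$, the number of edges to $V_b$ has mean of order $p^2q$ and variance $O(p^2q+p^3q^2)$. For $u<\sqrt2$ the mean is at least a power of $p$, so Chebyshev's inequality gives (P2).

For the norm bound we use the matrix Chernoff inequality \citep{tropp}. It states that a sum $Y$ of independent positive semidefinite matrices, of order at most $p$ and norm at most $R$, satisfies $\norm Y\le C(\norm{\mathbb EY}+R\log p)$ with probability at least $1-p^{-5}$.

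For disjoint $U,U'$, consider the columns $\beta_j=(\one\{ij\in H_u\}-q)_{i\in U}$, $j\in U'$. By \eqref{eq:probs},
\[
\norm{\mathbb E\beta_j\beta_j^\top}\le Cq(1+p^{1-c_0/2}q).
\]
Discard the columns with $\norm{\beta_j}^2>3pq$. There are none when all degrees are at most $2pq$. Applied to $\sum_j\beta_j\beta_j^\top$, the inequality bounds the squared norm of the $U\times U'$ block by $C(pq\log p+p^{2-c_0/2}q^2)$.

Recursive halving of $V_a$ writes the off-diagonal part of $B-q\one\one^\top$ as a sum of $O(\log p)$ block diagonal matrices. Their blocks are bipartite matrices of the form just considered, and there are fewer than $p$ blocks in all. Hence $\norm{B-q\one\one^\top}\le p^{1-c_0/4+o(1)}q$.

All these estimates leave room for the stated modifications.
\end{proof}

\subsection{A convex auxiliary problem}

Replace $\Pi_W$ by the fixed projection $\Pi$, and define the strictly convex function
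\[
F(W)=-\ip{T}{W}+\psi(A-\Pi),
\]
with value $+\infty$ when $I-A+\Pi$ is singular. Let $\cW^\circ$ be either $\cW$ or $\cW_{\rm in}$. All pairs are \emph{allowed} in the first case, and only pairs within sectors in the second.

\begin{lemma}\label{lem:struct}
Let $T$ be regular. Then $F$ has a unique minimizer $W^\circ$ over $\cW^\circ$, and there is a $y$ for which \eqref{eq:kkt} holds on allowed pairs. With $K$ and $Z$ evaluated at $M=A^\circ-\Pi$:
\begin{enumerate}
\item[(a)] $\max_i|y_i|\le C\varepsilon\theta$, and $W^\circ_{ij}=\delta_i\delta_j(T_{ij}+O(\varepsilon\theta))^+$ on allowed pairs.
\item[(b)] $W^\circ_{ij}\ge\varepsilon\theta$ on the edges of an unweighted graph $H$ that has no cross pairs and has algebraic connectivity at least $p^{-C\varepsilon}/\theta$ on each sector.
\item[(c)] $\norm Z\le p^{C\varepsilon}$, $K_{ii}\le p^{-c}$, and $|K_{ij}|\le\theta p^{-c}$ for $i\ne j$.
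\end{enumerate}
\end{lemma}
\begin{proof}
Let $E$ range over the cube of symmetric matrices with zero diagonal and $|E_{ij}|\le\varepsilon\theta$. Let $W=W(E)$ minimize $-\ip{T-E}{W}+\frac12\fro A^2$ over $\cW^\circ$. This is a projection onto a polytope, so it is continuous in $E$. For some multipliers $y$,
\begin{equation}\label{eq:qot}
W_{ij}=\delta_i\delta_j(T_{ij}-E_{ij}-y_i-y_j)^+\qquad\text{on allowed pairs}.
\end{equation}
We prove (a)--(c) for every $W(E)$, and then choose $E$.

\emph{Step 1: the multipliers.} By \eqref{eq:regT}, we can take $\rho=C\varepsilon\theta$ such that $T_{ij}-E_{ij}\ge-\rho$ on edges of $H_{1-\varepsilon}$ within sectors, and $T_{ij}-E_{ij}\le\rho$ outside $H_{1+\varepsilon}$. Let $q$ be the density in (P3) at level $1-\varepsilon$. By \eqref{eq:scales}, $\rho qp\to\infty$. Write $\omega(r)=|\{i:y_i\le-r\}|$.

Suppose $y_i\ge r$. An edge of $W$ from $i$ to a node with $y_j>-r+\rho$ lies in $H_{1+\varepsilon}$ and has weight at most $p^{o(1)}\theta$. By (P1), these edges have total weight at most $p^{o(1)}(\theta+Q^{-2\varepsilon})=o(1)$. So $i$ sends at least half its degree to $\{y\le-r+\rho\}$. Summing over $i$ gives
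\begin{equation}\label{eq:down}
\omega(r-\rho)\ge c\,|\{i:y_i\ge r\}|.
\end{equation}

Suppose next that $\omega(r)\ge1$. Choose a sector $V_a$ for which $U=V_a\cap\{y\le-r\}$ has at least $\omega(r)/k$ nodes, and let $U'=V_a\cap\{y\ge r-2\rho\}$. An edge of $H_{1-\varepsilon}$ from $U$ to $V_a\setminus U'$ has weight at least $c\rho$ in $W$. Each node of $U$ therefore has at most $C/\rho=o(qp)$ such edges. By (P3),
\[
\tfrac12|U|qp_a\le\one_U^\top B\one_{U'}\le q|U||U'|+p^{1-c_1}q\sqrt{|U||U'|}.
\]
Hence $|U'|\ge c\min(p,p^{2c_1}|U|)$. Together with \eqref{eq:down}, this gives
\[
\omega(r-3\rho)\ge c\min\big(p,\,p^{2c_1}\omega(r)\big).
\]
After $J=\lceil1/c_1\rceil$ iterations we have $\omega(r-3J\rho)\ge cp$.

However, $\omega(\rho)=o(p)$. Otherwise (P3) would give a node of $\{y\le-\rho\}$ with $cqp$ neighbors in $H_{1-\varepsilon}$ that lie in this set and in its own sector. Each of these edges would have weight at least $c\rho$, contradicting the degree constraint. Therefore $\omega((3J+1)\rho)=0$. By \eqref{eq:down}, also $\max_iy_i<(3J+2)\rho$. With \eqref{eq:qot}, this proves (a).

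\emph{Step 2: the spectral gap.} By (a), $W$ is supported on $H_{1-C\varepsilon}$ and its entries are at most $p^{o(1)}\theta$. They are at least $\varepsilon\theta$ on the part $H$ of $H_{1+C\varepsilon}$ that lies within sectors. By (P3), with $q$ now the density at level $1+C\varepsilon$, the algebraic connectivity of $H$ on $V_a$ is at least $qp_a/2\ge p^{-C\varepsilon}/\theta$. This proves (b). It also gives $I-A\succeq p^{-C\varepsilon}(I-\Pi)$, so that
\begin{equation}\label{eq:gap}
I-M\succeq p^{-C\varepsilon}I,\qquad \norm Z\le p^{C\varepsilon}.
\end{equation}

\emph{Step 3: the entries of $K$.} The entries of $M$ are at most $p^{o(1)}\theta$ in absolute value, and its rows have bounded $\ell_1$ norm. Hence $(M^2)_{ii}\le p^{o(1)}\theta$. The entries of $M^2-A^2$ are $O(1/p)$. The bound on common neighbors thus gives
\[
|(M^2)_{ij}|\le\kappa:=\theta p^{-c_1/2}\qquad(i\ne j).
\]
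It follows that each entry of $M^3$, and the squared Euclidean norm of each row of $M^2$, is at most $C\kappa+p^{o(1)}\theta^2\le C\kappa$ in absolute value. Now (c) follows from \eqref{eq:gap} and the identity
\[
K=M^2+M^3+M^2(I-M)^{-1}M^2 .
\]

\emph{Step 4: a fixed point.} Map $E$ to the matrix with zero diagonal and off-diagonal entries $(K-\Pi)_{ij}/\sqrt{\delta_i\delta_j}$. This map is continuous. Its entries are $o(\theta)$, so it sends the cube into itself and has a fixed point by Brouwer's theorem. Since $Z=A+K-\Pi$, equation \eqref{eq:qot} at the fixed point is exactly \eqref{eq:kkt}. This is the optimality condition for $F$.
\end{proof}

For a graph $W$, let $h$ be the number of nodes outside the main component of their sector. A partition of $V_a$ into parts of sizes $m_1,m_2,\dots$ cuts at least
\[
\frac{\lambda}{2}\sum_jm_j\Big(1-\frac{m_j}{p_a}\Big)\ge\frac{\lambda}{2}\big(p_a-\max_jm_j\big)
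\]
edges of a graph with algebraic connectivity $\lambda$. By (b), at least $hp^{-C\varepsilon}/\theta$ edges of $H$ join different components of $W$. On these edges $W^\circ_{ij}$ and $M_{ij}$ are at least $c\varepsilon\theta$. Summing over them, we get
\begin{equation}\label{eq:cut}
\sum(W^\circ_{ij})^2\ge h\theta p^{-C\varepsilon},\qquad \sum M_{ij}^2\ge h\theta p^{-C\varepsilon}.
\end{equation}

\subsection{Below the threshold}

\begin{lemma}\label{lem:below}
Let $T$ be regular, let $W^\circ$ minimize $F$ over $\cW$, and let $2\le k'\le k$. Let $\Psi_{k'}$ be the infimum of $\Psi$ over graphs in $\cW$ with $k'$ components. Every such graph satisfies
\begin{equation}\label{eq:close}
\fro{W-W^\circ}^2\le C\big(\Psi(W)-\Psi_{k'}+\log p\big).
\end{equation}
If $\Psi(W)\le\Psi_{k'}+O(1)$, then $W$ satisfies (i) and (ii) of Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Put $W'=(1-1/p)W+W^\circ/p$. By \eqref{eq:gap},
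\[
I-A'+\Pi\succeq(1-1/p)(I-A)+p^{-2}I.
\]
So $\det(I-A'+\Pi)\ge cp^{-2k}\det^*(I-A)$. Since $T$ has bounded entries, $F(W')\le\Psi(W)+C\log p$. Strong convexity, from \eqref{eq:breg}, now gives
\[
c\fro{W-W^\circ}^2\le\Psi(W)-F(W^\circ)+C\log p .
\]
To obtain \eqref{eq:close}, it remains to construct a graph $W''$ with $k'$ components and $\Psi(W'')\le F(W^\circ)+C\log p$.

By the pigeonhole principle, choose $k'-1$ disjoint triples such that the degrees in each differ by a factor of at most $3/2$. Make each triple $\{i,j,l\}$ a triangle with weights $W''_{ij}=(\delta_i+\delta_j-\delta_l)/2\ge c$. Let $V'$ be the set of remaining nodes. For distinct $i,j\in V'$, put
\[
\ell_i=\sum_{l\notin V'}W^\circ_{il},\quad \alpha_i=\frac{\ell_i}{\vol\,V'-2\delta_i},\quad \alpha=\sum_{i\in V'}\alpha_i,\quad
W''_{ij}=\frac{W^\circ_{ij}+\alpha_i\delta_j+\delta_i\alpha_j}{1+\alpha}.
\]
Then $W''\one=\delta$. The entries of $W^\circ$ are $o(1)$, so $\sum_i\ell_i\asymp1$ and $\alpha\asymp1/p$. Moreover $\sum_{i,j}|W''_{ij}-W^\circ_{ij}|=O(1)$, so the linear term changes by $O(1)$.

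Let $x$ be supported on $V'$ with $\delta^\top x=0$. Then
\[
\sum_{i,j\in V'}\alpha_i\delta_j(x_i-x_j)^2\ge\sum_i\ell_ix_i^2+\alpha x^\top Dx,
\]
and consequently
\[
(1+\alpha)\,x^\top(D-W'')x\ge x^\top(D-W^\circ)x+\alpha x^\top Dx .
\]
Thus $V'$ is connected in $W''$. Let $\lambda_1\le\dots\le\lambda_p\le2$ be the eigenvalues of $I-A^\circ$. By interlacing, the $j$th positive eigenvalue of $I-A''$ on $V'$ is at least $(\lambda_j+\alpha)/(1+\alpha)$. On the other hand, Weyl's inequalities give $\det(I-A^\circ+\Pi)\le3^k\prod_{j>k}\lambda_j$. Hence $\det^*(I-A'')\ge p^{-C}\det(I-A^\circ+\Pi)$, and \eqref{eq:close} follows.

Now suppose $\Psi(W)\le\Psi_{k'}+O(1)$. By \eqref{eq:close}, the sum of $(W^\circ_{ij})^2$ over pairs in different components of $W$ is $O(\log p)$. By \eqref{eq:cut}, $h\le p^{C\varepsilon}/\theta$. This proves (i).

Let $\Delta_{ab}\le\sqrt2-\eta$ with $a\ne b$, and put $u=\sqrt2-\eta/2$. By Lemma~\ref{lem:struct}(a), every edge of $H_u$ between $V_a$ and $V_b$ has $W^\circ_{ij}\ge c\theta$. There are at least $p^{2-o(1)}Q^{-u^2}$ such edges. At most $p^{C\varepsilon}\theta^{-1}(1+pQ^{-u^2})$ of them meet the $h$ exceptional nodes, and this is a vanishing fraction by \eqref{eq:scales}. If the two main components were different, the remaining edges would contribute at least $p^{-o(1)}Q^{2-u^2}\gg\log p$ to the sum. This contradiction proves (ii).
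\end{proof}

\subsection{Above the threshold}

\begin{lemma}\label{lem:above}
Let $T$ be regular, with $\Delta_{ab}\ge\sqrt2+\eta$ for all $a\ne b$. Let $W^\circ$ minimize $F$ over $\cW_{\rm in}$, and let $W\in\cW$ have at most $k$ components. Then
\[
\Psi(W)-\Psi(W^\circ)\ge
\begin{cases}
h\theta p^{-C\varepsilon}&\text{if the main components are distinct},\\
c\log p&\text{otherwise}.
\end{cases}
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:struct}, Lemma~\ref{lem:cert} applies. Put $u=\sqrt2+\eta/2$, $\pi=\Pi_W$, $\cD=\cD(A-\pi,M)$ and $w_\times=\sum_\cC W_{ij}$. On cross pairs we have $b_{ij}\ge c\theta$ outside $H_u$, and $b_{ij}\ge-p^{o(1)}\theta$ always. Completing the square gives
\[
(b_{ij}-c\theta)W_{ij}+\tfrac1{36}(A_{ij}-\pi_{ij})^2\ge-p^{o(1)}(\theta^2+\theta\pi_{ij}).
\]
Bound half of $\cD$ from below by $\fro{A-\pi-M}^2/36$. Use the last display on $\cC\cap H_u$, where $M_{ij}=0$. Use \eqref{eq:cut} on the cut edges of $H$, where $(A-\pi)_{ij}=0$. This gives
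\begin{equation}\label{eq:margin}
\Psi(W)-\Psi(W^\circ)\ge c\theta w_\times+h\theta p^{-C\varepsilon}+\frac{\cD}{2}-\ip Z\pi-p^{o(1)}\sum_{\cC\cap H_u}(\theta^2+\theta\pi_{ij}).
\end{equation}

\emph{Distinct main components.} There are then exactly $k$ components, each of size at least $c_0p/k$. Hence $\pi_{ij}\le C/p\le\theta$. Every pair in $\cC$ contains one of the $h$ misplaced nodes. By (P1), the last term of \eqref{eq:margin} is at most $h\theta p^{o(1)}(\theta+Q^{1-u^2})\le h\theta p^{-c}$. By Lemma~\ref{lem:cert}, $\ip Z\pi\le hp^{C\varepsilon-1}\le h\theta p^{-c}$. Both are absorbed by $h\theta p^{-C\varepsilon}$.

\emph{A shared main component.} Since $\pi_{ij}\le C/|U|$ on a component $U$, (P1) bounds the last term of \eqref{eq:margin} by
\[
p^{o(1)}\big(\theta^2+Q^{2-u^2}+\theta+Q^{1-u^2}\big)=o(1).
\]

Next, $\ip Z\pi\le k+\ip K\pi$ because $M\preceq I$. The matrix $K$ is block diagonal and $Kv_{V_a}=0$. Its quadratic form therefore takes the same value at $v_{U\cap V_a}$ and at $v_{V_a\setminus U}$. One of these two sets has at most $\min(|U|,h)$ nodes. By Lemma~\ref{lem:struct}(c),
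\[
\ip K\pi=\sum_U\frac{v_U^\top Kv_U}{\vol\,U}\le Cp^{-c}(1+h\theta).
\]

Let $V_a$ and $V_b$ share a main component, and put $v=v_{V_a}/\vol\,V_a-v_{V_b}/\vol\,V_b$. Then $Mv=0$, $\norm v^2\ge c/p$, and $v^\top(I-A)v\le Cw_\times/p^2$. Also
\[
v^\top\pi v=\sum_U\frac1{\vol\,U}\Big(\frac{\vol(U\cap V_a)}{\vol\,V_a}-\frac{\vol(U\cap V_b)}{\vol\,V_b}\Big)^2\le\frac{Ch}{p^2}.
\]
Indeed, the shared component contributes $O(h^2/p^3)$, and any other $U$ contributes $O(|U\cap(V_a\cup V_b)|/p^2)$.

With $x=w_\times+h$, the matrix $(I-M)^{-1}(I-A+\pi)$ therefore has an eigenvalue in $(0,Cx/p]$. By \eqref{eq:breg}, $\cD\ge\log(p/x)-C$. Substituting in \eqref{eq:margin} and minimizing over $x>0$,
\[
\Psi(W)-\Psi(W^\circ)\ge x\theta p^{-C\varepsilon}+\tfrac12\log\frac px-C\ge\tfrac12\log(\theta p^{1-C\varepsilon})-C\ge c\log p.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

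Work on the event of Lemma~\ref{lem:reg}. For \eqref{D} we have $\delta=\one$, and by \eqref{eq:reduce} the objective is $\Psi$ plus a constant. Lemma~\ref{lem:below} gives (i) and (ii). Lemma~\ref{lem:above} forces distinct main components and $h=0$, which is (iii).

Now let $L$ minimize \eqref{R}, with weights $W$ and degrees $\delta$. We first show that the nonzero degrees lie in $[1/C,C]$. Put $z_{ij}=\norm{x_i-x_j}^2/n\le C$. Within a component, the optimality conditions state that the effective resistances satisfy $R_{ij}\le z_{ij}$, with equality on edges. For any neighbor $j$ of $i$, this gives $\delta_i\ge1/R_{ij}\ge c$.

For the upper bound, put $\alpha_j=W_{ij}/\delta_i$ and $w=\one_{\{i\}}-\alpha=L\one_{\{i\}}/\delta_i$. Since $w$ sums to zero on the component,
\[
\frac1{\delta_i}=w^\top L^\dagger w=\sum_j\alpha_jR_{ij}-\frac12\sum_{j,l}\alpha_j\alpha_lR_{jl}
\ge\sum_j\alpha_jz_{ij}-\frac12\sum_{j,l}\alpha_j\alpha_lz_{jl}
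=\frac1n\Big\lVert\sum_j\alpha_j(x_i-x_j)\Big\rVert^2 .
\]
The estimates in Lemma~\ref{lem:reg} give $g_i^\top(x_i-x_j)/n=\sigma_i+o(1)$ and $\norm{g_i}^2/n=1+o(1)$, uniformly. By the Cauchy--Schwarz inequality, $1/\delta_i\ge\sigma_i^2-o(1)$.

Delete the $j_0<k$ isolated nodes. The scores on the remaining nodes are regular. The remaining graph minimizes \eqref{eq:reduce} among graphs with its own degrees and $k'=k-j_0$ components. Lemmas~\ref{lem:struct}--\ref{lem:above} are deterministic and uniform in $\delta$, so they apply to these degrees. The sum over $U$ in \eqref{eq:reduce} is $O(1)$. Hence (i) and (ii) follow from Lemma~\ref{lem:below} if $k'\ge2$, and they are immediate if $k'=1$.

For (iii), suppose that two sectors share a main component, as they must if $j_0\ge1$. Replacing $W$ by the graph $W^\circ$ of Lemma~\ref{lem:above} lowers the objective by at least $c\log p-O(1)$. Then attach each isolated node to this graph by one edge of unit weight. This raises $\tr(SL)$ by $O(1)$ and does not decrease $\det^*L$. The result has $k$ components and a smaller objective, a contradiction.

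So $j_0=0$ and the main components are distinct. The sums over $U$ in \eqref{eq:reduce} for $W$ and for $W^\circ$ then differ by $O(h/p)$. This is smaller than $h\theta p^{-C\varepsilon}$ unless $h=0$.\qed

\subsection{Proof of Theorem~\ref{thm:student}}\label{app:student}

We show that a minimizer of \eqref{T} also minimizes $\Psi$ for a regular score matrix. Here $\delta=\one$ and $\theta=\tau$. Move a constant factor from $(f_a,\sigma_a)$ to $r_t$ so that $\sum_i\sigma_i^2=p$. This does not change $\Delta_{ab}$. For $i\in V_a$ put $e_{ti}=\sigma_ag_{ti}$ and $u_{ti}=f_{at}+e_{ti}$, and define
\[
\gamma_t=\norm{u_t}^2+\frac{\nu}{r_t^2},\qquad \omega_t=\frac{p+\nu}{\gamma_t},\qquad \chi_t(W)=\frac{u_t^\top Wu_t}{\gamma_t}.
\]
Whp $\max_{t,i}g_{ti}^2\le C\log p$, $\omega_t=1+O(p^{-c})$, and $-1\le\chi_t(W)\le1-p^{-C}$ for all $W\in\cW$. Up to a constant, the objective is
\begin{equation}\label{eq:tobj}
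\frac{p+\nu}{n}\sum_t\log(1-\chi_t(W))+\psi(W-\Pi_W).
\end{equation}
For weights $\alpha\in\mathbb R^n$, $i\in V_a$ and $j\in V_b$, define
\[
T[\alpha]_{ij}=\frac1n\sum_t\alpha_t\Big(e_{ti}e_{tj}-\tfrac12(f_{at}-f_{bt})^2-(f_{at}-f_{bt})(e_{ti}-e_{tj})\Big).
\]
If $\log(1-\chi_t)$ is replaced by $-\chi_t$, then \eqref{eq:tobj} becomes $\Psi$ with scores $T[\omega]$, up to a constant.

\emph{Step 1: the linearized scores.} Fix $i,j$ and omit these two coordinates from $\norm{u_t}^2$. This changes $\omega_t$ by $O(\log p/p)$, and it changes $T[\omega]_{ij}$ by $O(\log^2p/p)=o(\tau)$. The new weights $\omega'_t$ are independent of columns $i$ and $j$. By Bernstein's inequality,
\[
\frac1n\sum_t(\omega'_t-1)e_{ti}e_{tj}=O(p^{-c}\tau).
\]
The second term of $T[\omega']_{ij}$ is $-(1+o(1))s_{ab}$, and the third is $O(\tau\sqrt{s_{ab}})$. These bounds hold whp for all pairs. After the subtraction made in Lemma~\ref{lem:reg}, $T[\omega]$ is therefore regular with the same $\zeta$. Let $W^\circ$ minimize the corresponding $F$ over $\cW$.

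\emph{Step 2: a uniform bound on $\chi$.} We use the restricted isometry theorem for bounded orthonormal systems (\citealp{rv}; \citealp[Chapter~12]{fr}). Let an $n\times P$ matrix have independent, identically distributed rows whose entries are orthonormal random variables bounded by $R$. If $n\ge CR^2m_0\log^4P$, then whp every set of $m_0$ columns forms a matrix of norm at most $2\sqrt n$.

Apply this to the matrix $G$ with entries $G_{t,ij}=g_{ti}g_{tj}$, $i<j$. We first truncate the Gaussians symmetrically at $C\sqrt{\log p}$. The truncation is inactive whp, preserves orthogonality, and changes norms by a factor $1-o(1)$. We may take $m_0=\lfloor n/\log^7p\rfloor$. Splitting a vector $w$ into blocks of $m_0$ coordinates, in decreasing order of magnitude, gives
\[
\norm{Gw}\le2\sqrt n\big(\norm w+\norm w_1/\sqrt{m_0}\big).
\]

Expand $u_t^\top Wu_t$ into its noise, factor and mixed parts. By the last display, the squares of the noise parts sum over $t$ to at most $Cn\fro W^2+p^{2+o(1)}$. For the factor parts the sum is at most $np^{2+o(1)}\tau^2=p^{2+o(1)}$. For the mixed parts, we use $\norm{W\one_{V_a}}^2\le p$ and the fact that the matrix $(e_{ti})$ has squared norm $O(n+p)$ whp. Their sum is at most $p^{1+o(1)}\tau(n+p)\le p^{2+o(1)}$. Thus, for all $W\in\cW$,
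\begin{equation}\label{eq:chi}
\sum_t\chi_t(W)^2\le p^{o(1)}\big(1+n\fro W^2/p^2\big).
\end{equation}

\emph{Step 3: the minimizer.} On the range of $\chi_t$ we have $|\log(1-\chi)+\chi|\le C\chi^2\log p$. Since $\fro W^2\le p$, inequality \eqref{eq:chi} shows that linearization changes \eqref{eq:tobj} by at most $p^{o(1)}(1+p/n)$. Let $\widehat W$ be a minimizer of \eqref{T}. By \eqref{eq:close},
\begin{equation}\label{eq:tclose}
\fro{\widehat W-W^\circ}^2\le p^{o(1)}(1+p/n)\le p^{1-c}\theta .
\end{equation}
Since $\fro{W^\circ}^2\le p^{1+o(1)}\theta$, a second use of \eqref{eq:chi} gives $\sum_t\chi_t(\widehat W)^2\le p^{o(1)}$.

We also need to keep $\chi_t(\widehat W)$ away from one. By \eqref{eq:tclose}, all but $p^{1-c}/\theta$ edges of the graph $H$ in Lemma~\ref{lem:struct} have $\widehat W_{ij}\ge\varepsilon\theta/2$. Whp the empirical variance of $(e_{ti})_{i\in V_a}$ is at least $c$ for all $t$ and $a$. By Lemma~\ref{lem:struct}(b),
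\[
\sum_{ij\in H}(e_{ti}-e_{tj})^2\ge p^{1-C\varepsilon}/\theta .
\]
Each term is $O(\log p)$, so the exceptional edges are negligible. Therefore $u_t^\top(I-\widehat W)u_t\ge p^{1-C\varepsilon}$, and $1-\chi_t(\widehat W)\ge p^{-C\varepsilon}$. Since $\varepsilon$ is arbitrary, the numbers $\beta_t=\chi_t(\widehat W)/(1-\chi_t(\widehat W))$ satisfy $\norm\beta\le p^{o(1)}$ whp.

\emph{Step 4: the tangent scores.} Replace each concave function $\log(1-\chi_t)$ in \eqref{eq:tobj} by its tangent at $\widehat W$. The new objective lies above the old one and agrees with it at $\widehat W$. So $\widehat W$ minimizes the new objective too. That objective is $\Psi$ with scores $T[\omega]+T[\alpha]$, where $\alpha_t=\omega_t\beta_t$.

By the Cauchy--Schwarz inequality, the terms of $T[\alpha]$ that involve the factors are at most $p^{o(1)}\tau^{3/2}=o(\tau)$. The remaining term adds $\zeta'=G^\top\alpha/(n\tau)$ to $\zeta$. By Step 2, the squares of any $m_0$ entries of $\zeta'$ sum to at most $4\norm\alpha^2/(n\tau^2)\le p^{o(1)}$. Hence every entry of $\zeta'$ is at most $p^{o(1)}$ in absolute value, and only $p^{o(1)}$ entries exceed $1/\log p$.

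The small entries are absorbed into the error term of \eqref{eq:regT}. By the last statement of Lemma~\ref{lem:reg}, the tangent scores are regular. Lemmas~\ref{lem:below} and~\ref{lem:above} now give (i)--(iii).\qed

\subsection{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

Here $\delta=\one$, and we use the scores \eqref{eq:score} as they stand. Put
\[
s_0=\frac{\log p}{n}+\sqrt{\frac{\log p}{np}},\qquad s_1=\frac{s_0}{\sqrt{\log p}}.
\]
Then $s^\star_{ab}\asymp s_0$ and $s_0^2\le1/n$. The choice of $d$ gives
\begin{equation}\label{eq:dchoice}
d^2p/n=p^{-2}\le ds_1 .
\end{equation}
Let $\Xi$ have entries $e_i^\top e_j/n$ off the diagonal and zeros on it. Whp,
\begin{equation}\label{eq:xi}
\max_{i,j}|\Xi_{ij}|\le C\sqrt{\frac{\log p}{n}},\qquad \max_i\sum_j\Xi_{ij}^2\le\frac{Cp}{n},\qquad
\norm\Xi\le C\Big(\sqrt{\frac pn}+\frac pn\Big)\le Cps_1 .
\end{equation}
The first two bounds follow by conditioning on $e_i$. The third follows from Bernstein's inequality and a net argument for the centered Gram matrix, since deleting the diagonal at most doubles the norm.

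\emph{Step 1: the graph on one sector.} Fix $V_a$, restrict all matrices to it, and let $J=\one\one^\top/p_a$. Here $T=d\Xi$, so $\fro T\le Cp^{-1/2}$. Minimize $-\ip TM+\psi(M)$ over $M=W-J\prec I$, where $W$ is symmetric with zero diagonal and $W\one=\one$. We impose no sign constraint for now.

The scalar bound $-\log(1-x)-x\ge c\min(x^2,|x|)$ implies $\psi(M)\ge c\min(\fro M^2,\fro M)$. The complete graph with equal weights has $M=(J-I)/(p_a-1)$ and objective $O(1/p)$. So a minimizer exists and has $\fro M\le Cp^{-1/2}$. Consequently $\norm K\le C/p$, and $Z_{ii}=-1/p_a+K_{ii}=O(1/p)$.

Stationarity gives $Z_{ij}=T_{ij}-y_i-y_j$ for $i\ne j$. Since $Z\one=0$,
\[
(p_a-2)y_i+\sum_jy_j=(T\one)_i+Z_{ii}.
\]
Summing over $i$ and using \eqref{eq:dchoice} and \eqref{eq:xi} gives $\sum_jy_j=O(dps_1)$. With the notation $\mu_i^b=p_b^{-1}\sum_{l\in V_b}\Xi_{il}$, we obtain
\begin{equation}\label{eq:y}
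y_i=d\mu_i^a+O(ds_1).
\end{equation}

In particular, the $y_i$ and the off-diagonal entries of $Z$ are $O(p^{-3/2}\sqrt{\log p})$. The identity $K=Z(I-M)Z$ then gives $K_{ij}=O(p^{-2}\log p)$. Hence $W_{ij}=1/p_a+Z_{ij}-K_{ij}>0$ for $i\ne j$, so the sign constraints hold after all.

Finally, $Z=(I-J)Z(I-J)$, and $I-J$ annihilates $\one$. So $Z=(I-J)(T+\Lambda)(I-J)$ for a diagonal $\Lambda$ with entries $O(1/p)$. This gives $\norm Z\le Cdps_1$. Doing this on every sector produces a graph $W^\circ$ to which Lemma~\ref{lem:cert} applies.

\emph{Step 2: the cross pairs.} Let $\Xi^\circ=(I-\Pi)\Xi(I-\Pi)$. For $i\in V_a$ and $b\ne a$, put
\[
\lambda_i^b=\frac{(f_a-f_b)^\top e_i}{n}+\mu_i^a-\mu_i^b .
\]
The block averages of $\Xi$ are $O(s_1)$. For $j\in V_b$, equations \eqref{eq:score} and \eqref{eq:y} therefore give
\begin{equation}\label{eq:bprime}
b_{ij}\ge b'_{ij}:=d\big(s_{ab}+\lambda_i^b+\lambda_j^a-\Xi^\circ_{ij}-Cs_1\big).
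\end{equation}

We have $\lambda_i^b=e_i^\top w/n$, where
\[
w=f_a-f_b+\frac1{p_a}\sum_{l\in V_a\setminus\{i\}}e_l-\frac1{p_b}\sum_{l\in V_b}e_l
\]
is independent of $e_i$. Let $v(s)=(2s+1/p_a+1/p_b)/n$. Gaussian concentration gives $\norm w^2/n^2\le(1+o(1))v(s_{ab})$ for all $i$, whp.

By its definition, $s^\star_{ab}$ solves $s^2=2v(s)\log p$. Also $v(s)\le(s/s^\star_{ab})v(s^\star_{ab})$ for $s\ge s^\star_{ab}$. A union bound over $i$ now gives
\[
\max_i|\lambda_i^b|\le(1+o(1))\sqrt{s_{ab}s^\star_{ab}}\le(1-c)s_{ab}.
\]

If $s_{ab}\ge20s^\star_{ab}$, then $s_{ab}+\lambda_i^b+\lambda_j^a\ge s^\star_{ab}$. For such a pair of sectors, replace $s_{ab}$ by $s^\star_{ab}$ and the $\lambda$'s by zero in \eqref{eq:bprime}. The inequality remains valid. We may thus assume, for all $a\ne b$,
\begin{equation}\label{eq:lam}
s_{ab}\asymp s_0,\qquad |\lambda_i^b|\le(1-c)s_{ab},\qquad \sum_{i\in V_a}(\lambda_i^b)^2\le Cps_1^2 .
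\end{equation}
In the last bound, the factor terms contribute $O(ps_0/n)=O(ps_1^2)$ whp, and the $\mu$'s contribute $O(\norm\Xi^2/p)$.

\emph{Step 3: an arbitrary partition.} Let $W\in\cW$ have $k$ components, and put $\pi=\Pi_W$. Assign to each component a sector that has the most nodes in it. Call the other nodes of the component \emph{minority nodes}, and let $h'$ be their total number. If $h'=0$, the components are the sectors. Suppose $h'\ge1$.

By \eqref{eq:cert}, \eqref{eq:breg} and completing the square,
\begin{equation}\label{eq:final}
\Psi(W)-\Psi(W^\circ)\ge\sum_\cC b'_{ij}\pi_{ij}-5\sum_\cC(b'_{ij})^2-\ip Z\pi .
\end{equation}
Each pair in $\cC$ contains a minority node. By \eqref{eq:xi}, \eqref{eq:lam} and \eqref{eq:dchoice}, the second sum is $O(h'd^2p/n)=O(dh's_1)$.

If $h'<c_0p/2$, each sector is assigned to exactly one component and differs from it in at most $h'$ nodes. Lemma~\ref{lem:cert} then gives $\ip Z\pi\le Cdh's_1$. If $h'\ge c_0p/2$, the same bound follows from $\ip Z\pi\le k\norm Z$.

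Moreover, $2h'/k\le\sum_\cC\pi_{ij}\le2h'$. Since $s_1=o(s_0)$, it remains to prove
\begin{equation}\label{eq:goal}
\sum_\cC\pi_{ij}\big(s_{ab}+\lambda_i^b+\lambda_j^a-\Xi^\circ_{ij}\big)\ge ch's_0 .
\end{equation}
The contribution of $\Xi^\circ$ to the left side is
\begin{equation}\label{eq:xipart}
-\sum_U\frac1{|U|}\sum_{a\ne b}\one_{U\cap V_a}^\top\Xi^\circ\one_{U\cap V_b}.
\end{equation}

Suppose first that $h'\ge p/(\log p)^{1/4}$. The terms $s_{ab}$ contribute at least $ch's_0$. The $\lambda$'s contribute $O(ps_1)$ by \eqref{eq:lam}, and \eqref{eq:xipart} is $O(\norm\Xi)=O(ps_1)$. Since $ps_1=o(h's_0)$, \eqref{eq:goal} holds.

Suppose now that $h'<p/(\log p)^{1/4}$, and let $U$ be the component assigned to $V_b$. Because $\Xi^\circ\one_{V_b}=0$, we may replace $\one_{U\cap V_b}$ by $-\one_{V_b\setminus U}$ in \eqref{eq:xipart}. All vectors there then have at most $h'$ nonzero entries, so \eqref{eq:xipart} is $O(h'\norm\Xi/p)=O(h's_1)$.

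Among the other terms, pairs of two minority nodes contribute $O(h'^2s_0/p)=o(h's_0)$. Finally, take a minority node $i\in U\cap V_a$. By \eqref{eq:lam}, $s_{ab}+\lambda_i^b\ge cs_0$, and the average of $\lambda_j^a$ over $j\in U\cap V_b$ is $O(s_1)$. The pairs joining $i$ to $U\cap V_b$ therefore contribute at least $cs_0$. This proves \eqref{eq:goal}.

Thus \eqref{eq:final} is positive whenever $h'\ge1$, and every minimizer has the sectors as its components.\qed

\end{document}
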